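# Distributional Matrix Completion in Wasserstein Distance: Two Samples per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, in Wasserstein distance, of a low-rank matrix of probability distributions on $[0,1]^d$. We impose no density, smoothness, incoherence or eigenvalue condition. For fixed ranks, longer side $M$, and $n$ observed entries with boundedly many samples each, the minimax average $W_1$ error is of order $\sqrt{M/n}+n^{-1/d}$. This is the cost of completing one scalar matrix plus the cost of estimating one distribution. With two samples per observed entry, we attain this rate in polynomial time, up to a logarithm when $d=4$. The estimator learns a kernel whose mean embedding approximately returns the distributions themselves. With one sample per entry the minimax rate is unchanged. However, assuming that sparse learning parity with noise is hard, no polynomial-time estimator attains it when $d>4$ and the observed fraction is polynomially small. More generally, suppose that $n_2\ge (n/M)^2$ entries of a square matrix carry a second sample. Under the same assumption, the best polynomial-time rate is $\sqrt{M/n}+n_2^{-1/d}$, up to subpolynomial factors.

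## 1 Introduction

Matrix completion uses low rank to predict the unobserved entries of a table. For bounded scalar entries and fixed rank, its accuracy is well understood. With $n$ observed entries and longer side $M$, the optimal root mean squared error is $\sqrt{M/n}$, and nuclear-norm methods attain it (Klopp, 2014, 2015). In this work each entry is a probability distribution, seen through a handful of samples or not at all. We ask how much more it costs to recover these distributions than to recover their means.

As an example, index a table by origins and destinations, and let an entry be the joint law of the duration, fare and other features of a trip. Most pairs have no recorded trip, and most of the others have one or two. A planner wants the expected value of many nonlinear costs for every pair. A Wasserstein guarantee controls all Lipschitz costs at once.

Feitelberg et al. (2024) give Wasserstein guarantees for a nearest-neighbor method in a latent factor model. Their distributions are one-dimensional, and the sample size per entry grows. Choi et al. (2024) treat multivariate distributions in maximum mean discrepancy (MMD). Wang and Wong (2026) introduce the low-rank model studied here and bound the MMD error with bounded sample sizes. They pass from embeddings to distributions by a numerical inversion that carries no guarantee. This step is not routine: an MMD error of $\sqrt{M/n}$ by itself implies no $W_1$ bound better than $(M/n)^{1/d}$ (Remark 4.1).

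We determine the minimax Wasserstein rate in their model, and we show that attaining it efficiently depends on *replicated* entries, meaning entries with at least two samples. Consider a large $m\times m$ matrix, $d>4$, and a target $W_1$ error $\varepsilon$.

- Converting an MMD bound requires $\varepsilon^{-d}$ observed entries per row.
- Our estimator needs only of order $\varepsilon^{-2}+\log m$ per row, provided that about $\varepsilon^{-d}$ entries in the whole matrix are replicated.
- Without replicates, $\varepsilon^{-2}+\log m$ per row still suffices statistically. Under a standard hardness assumption, efficient estimators need about $\varepsilon^{-d/2}$.

Several ingredients have precedents. Pairs of samples are a standard way to learn the span of a mixture (Kleinberg and Sandler, 2008; Li et al., 2015), and Kleinberg and Sandler also use generalized inverses with bounded entries. Two observations per row suffice for one-sided completion (Cao et al., 2023; Zhang et al., 2026). Guédon and Vershynin (2016) use Grothendieck's inequality to handle sparse counts. Barak and Moitra (2016) connect tensor completion to random XOR. Closest in spirit, Luo et al. (2026) show that sampling entries in pairs avoids that barrier for incoherent tensors. Low-rank probability arrays are studied by Jain and Orlitsky (2020), Chhor et al. (2024) and Tang et al. (2026). To our knowledge, the Wasserstein rate for arbitrary distributions, the reduction to scalar completion, and the matching computational bounds in the number of replicates are new.

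## 2 Problem Setup

Let $\rho^*$ be an $m_1\times m_2$ matrix of probability distributions on $\mathcal X=[0,1]^d$. We write $e=(i,j)$ for an entry and set $M=\max\{m_1,m_2\}\ge3$. At entry $e$ we observe $N_e\ge0$ samples from $\rho^*_e$. The observed and replicated entries are
$$\Omega=\{e:N_e\ge1\},\qquad \Omega_2=\{e:N_e\ge2\}.$$

Fix $q>0$, and define the transport cost
$$\mathcal W_q(\nu,\nu')=\inf\{\mathbb E\|X-X'\|^q: X\sim\nu,\ X'\sim\nu'\}.$$
For $q\ge1$ this is the $q$-th power of the Wasserstein distance $W_q$. We use two losses, both taken over all entries:
$$\mathcal L_1=\frac1{m_1m_2}\sum_e\mathcal W_q(\hat\rho_e,\rho^*_e),\qquad \mathcal L_2=\Big(\frac1{m_1m_2}\sum_e\mathcal W_q(\hat\rho_e,\rho^*_e)^2\Big)^{1/2}.$$
Note that $\mathcal L_1\le\mathcal L_2$. A polynomial-time estimator may be randomized, and it returns each $\hat\rho_e$ as a list of atoms and weights.

## 3 Low Rank Modeling

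For a matrix $\rho$ of finite signed measures and a bounded measurable $f$, let $A_f(e)=\int f\,d\rho_e$.

**Definition 3.1.** The matrix $\rho$ has *rank at most $(r,s)$* if $\operatorname{rank}A_f\le r$ for every such $f$, and the entries of $\rho$ span a space of dimension at most $s$. The class $\mathcal C(r,s)$ consists of the matrices of probability distributions with this property.

This class contains the model of Wang and Wong (2026). Suppose that the mean embeddings $\mu_e$ under a bounded characteristic kernel have Tucker rank $(r_1,r_2,r_3)$. Appending the constant $1$ to each $\mu_e$ raises each rank by at most one. The map that sends a signed measure to its total mass and its embedding is linear and injective. It therefore preserves the linear relations among rows, among columns and among entries. Hence $\rho^*\in\mathcal C(\min\{r_1,r_2\}+1,\,r_3+1)$.

We also allow approximate low rank. For $b\in[0,1]$, we say that $\rho^*$ is *$b$-close to rank $(r,s)$* if some $\rho^\circ$ of rank at most $(r,s)$ satisfies
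$$\|\rho^\circ_e\|_{\rm TV}\le1,\qquad \|\rho^*_e-\rho^\circ_e\|_{\rm TV}\le b\qquad\text{for all }e.$$
Here $\|\cdot\|_{\rm TV}$ is the total variation norm, which equals the $\ell_1$ norm on a finite set.

To see how low rank helps, partition $\mathcal X$ into $K$ cells and let $\theta_e\in\mathbb R^K$ list the cell probabilities of $\rho^*_e\in\mathcal C(r,s)$. Completing each cell separately gives an error that grows with $K$. Consider instead the polytope
$$\mathcal T_s=\Big\{T\in\mathbb R^{K\times K}:\ \sum_x\max_{x'}|T(x,x')|\le s,\quad \max_{x'}\sum_x|T(x,x')|\le\sqrt s\Big\}.$$
By Lemma C.1, some $T\in\mathcal T_s$ satisfies
$$\theta_e(x)=\mathbb E_{X\sim\theta_e}T(x,X)\qquad\text{for all }e\text{ and }x.$$
The mean embedding under this (possibly asymmetric) kernel is thus the distribution itself. The functions $T(x,\cdot)$ have sup-norms that sum to at most $s$. Completing all their expectations therefore costs $s$ times the scalar error, however large $K$ is. It remains to learn $T$.

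## 4 Estimation

The estimator uses $s$ and the design parameters $p,\xi,n_2,N$ of Assumption 5.1 below. In brief, $p$ is the observation probability, $n_2$ is the order of $|\Omega_2|$, and $N$ is a lower bound on the nonzero counts.

Let $L$ be the largest integer with $2^{Ld}\le n_2N$. For $l=1,\dots,L$, partition $\mathcal X$ into $K=2^{ld}$ dyadic cubes, and write $\nu^{(l)}$ for the vector of cube masses of a measure $\nu$. Steps 1 and 2 are run at each level, with every sample replaced by the index of its cube.

**Step 1: learn the kernel.** Take $\ell=\max\{1,\lfloor N/2\rfloor\}$ disjoint pairs of samples from each replicated entry. Let $\hat S(x,x')$ be the number of pairs equal to $(x,x')$, divided by $\ell$. For $B\in\mathbb R^{K\times K}$, define
$$\|B\|_\square=\max_{f,g\in[-1,1]^K}f^\top Bg,\qquad \|B\|_G=\max_{\|u_x\|=\|v_{x'}\|=1}\sum_{x,x'}B(x,x')\langle u_x,v_{x'}\rangle .$$
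The second norm is the semidefinite relaxation of the first. Set
$$\hat T\in\operatorname*{argmin}_{T\in\mathcal T_s}\|(I-T)\hat S\|_G. \tag{1}$$

**Step 2: complete scalar matrices.** For $f\in[-1,1]^K$ and $e\in\Omega$, let $Y_f(e)$ be the sample mean of $f$ at $e$. Take $\lambda=C_0\sqrt{\xi Mp}$, with $C_0$ a large absolute constant, and define
$$\hat A_f\in\operatorname*{argmin}_{\max_e|A(e)|\le1}\ \sum_{e\in\Omega}\big(A(e)-Y_f(e)\big)^2+\lambda\|A\|_* . \tag{2}$$
Write $\hat T(x,\cdot)=a_xf_x$, where $a_x=\max_{x'}|\hat T(x,x')|$ and $f_x\in[-1,1]^K$. Set $\hat\theta^{(l)}_e(x)=a_x\hat A_{f_x}(e)$.

**Step 3: combine the levels.** Among probability measures $\nu$ on the centers of the level-$L$ cubes, choose
$$\hat\rho_e\in\operatorname*{argmin}_\nu\ \sum_{l=1}^L2^{-lq}\|\nu^{(l)}-\hat\theta^{(l)}_e\|_1. \tag{3}$$

All three programs are convex, and no sample splitting is needed. Appendix B discusses the running time.

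**Remark 4.1.** An MMD bound for a fixed bounded kernel cannot replace Step 1. Take $2K$ points $\zeta_{x,\pm1}$ at mutual distance at least of order $K^{-1/d}$. For $w\in\{\pm1\}^K$, let $\nu_w$ be uniform on $\{\zeta_{x,w_x}\}_x$. For uniformly random $w$, the expected squared MMD between $\nu_w$ and $\nu_{-w}$ is $O(1/K)$. Their transport cost is at least of order $K^{-q/d}$.

## 5 Theoretical Guarantees

Constants in $\lesssim$ depend only on $d$, $q$ and $\xi$, except in the computational lower bound, where they may depend on all fixed parameters.

**Assumption 5.1.** The counts $N_e$ are independent. Given the counts, all samples are independent, and those at $e$ have law $\rho_e^*$. Every nonzero count is at least $N\ge1$. For some $\xi\ge1$ and $0\le p_2\le p$,
$$p\le\Pr(N_e\ge1)\le\xi p,\qquad p_2\le\Pr(N_e\ge2)\le\xi p_2\qquad\text{for all }e.$$
We take $p_2=p$ when $N\ge2$, and we set $n=m_1m_2p$ and $n_2=m_1m_2p_2$.

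**Assumption 5.2.** $n\ge M$ and $Mp\ge\log M$.

Assumption 5.1 allows unknown and unequal observation probabilities. Assumption 5.2 is weaker than the sampling condition of Wang and Wong (2026). For $t\ge1$, define
$$\varphi(t)=\begin{cases}t^{-q/d},&d>4q,\\ t^{-1/4}\log(2t),&d=4q,\\ t^{-1/4},&d<4q.\end{cases}$$

We first bound the error of the proposed estimator.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, suppose that $n_2\ge1$ and that $\rho^*$ is $b$-close to rank $(r,s)$. Then the polynomial-time estimator (1)–(3) satisfies*
$$\mathbb E\mathcal L_2\lesssim s\sqrt{\frac{rM}{n}}+s\,\varphi(n_2N)+s^{3/2}n_2^{-1/4}+s\sqrt b .$$
*In particular, suppose that $r,s$ are fixed, $b=0$ and $p_2\gtrsim p^2$. Then*
$$\mathbb E\mathcal L_2=O\Big(\sqrt{M/n}+(n_2N)^{-q/d}\Big), \tag{4}$$
*with an extra factor $\log(2n_2N)$ on the second term when $d=4q$.*

The approximate version covers some nonlinear models. Let $\rho^*_{ij}(dx)\propto\exp\{u_i^\top G(x)v_j\}\,\nu(dx)$, where $\nu$ and $G$ are unknown and $u_i,v_j,G$ are bounded and of fixed dimension. Approximate the exponential and the reciprocal of the normalizing constant by polynomials. This shows that $\rho^*$ is $b$-close to ranks that are polylogarithmic in $1/b$. Taking $b=1/n$ gives (4) up to logarithmic factors.

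Next, we determine what is possible with unlimited computation.

**Theorem 5.4.** *Under Assumptions 5.1 and 5.2, suppose that $r,s\ge2$ and that all counts are at most $\bar N$. Let $R_a=\inf_{\hat\rho}\sup_{\rho^*\in\mathcal C(r,s)}\mathbb E\mathcal L_a$ for $a=1,2$. Then*
$$\sqrt{\frac{M}{n\bar N}}+(n\bar N)^{-q/d}\ \lesssim\ R_1\le R_2\ \lesssim\ \sqrt{rs}\,\Big(\sqrt{\frac Mn}+(nN)^{-q/d}\Big).$$
*If $\xi p\le1/2$, then also $R_2\gtrsim\sqrt{M/n}$.*

For fixed ranks and bounded counts, the minimax rate in both losses is $\sqrt{M/n}+n^{-q/d}$, even if no entry is replicated. If $\bar N\asymp N$ and $\xi p\le1/2$, the rate in $\mathcal L_2$ is $\sqrt{M/n}+(nN)^{-q/d}$ for every $N$. When $N\ge2$ we have $n_2=n$, so (4) attains these rates.

When $n_2\ll n$, the bound (4) can be much larger than the minimax rate. We now show that this loss is unavoidable in polynomial time.

**Assumption 5.5 (sparse learning parity with noise).** Draw a uniform secret $g\in\{\pm1\}^D$. An *equation* consists of a uniform $k$-subset $I\subset[D]$ and a random sign with mean $\beta\prod_{t\in I}g_t$. For every $k\ge3$ and $\delta>0$, there is $\beta\in(0,1)$ with the following property. No randomized polynomial-time test distinguishes $D^{k/2-\delta}$ independent equations from equations with uniform signs, with both error probabilities tending to zero.

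This is a standard assumption, going back to Feige (2002) and Alekhnovich (2003). It is supported by sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 5.6.** *Fix $0<\alpha<1$, $\eta\in[\alpha,2\alpha]$, $\gamma>0$ and $\bar N$. Let $m_1=m_2=m$. Suppose that the counts are i.i.d. from an efficiently samplable law on $\{0,\dots,\bar N\}$ with*
$$\Pr(N_e\ge1)\asymp m^{-\alpha},\qquad \Pr(N_e\ge2)\lesssim m^{-\eta}.$$
*Under Assumption 5.5, no polynomial-time estimator satisfies*
$$\sup_{\rho^*\in\mathcal C(2,2)}\mathbb E\mathcal L_1\le m^{-(2-\eta)q/d-\gamma}$$
*for all large $m$.*

The table collects the results for square matrices with fixed ranks, bounded counts and polynomially small $p$. Computational lower bounds hold up to a factor $m^{\gamma}$, for every $\gamma>0$.

| Design | Minimax rate | Polynomial-time rate |
|---|---|---|
| Two samples per observed entry | $\sqrt{m/n}+n^{-q/d}$ | $\sqrt{m/n}+n^{-q/d}$ |
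| $np\lesssim n_2\le n$ replicated entries | the same | $\sqrt{m/n}+n_2^{-q/d}$ |
| One sample per observed entry | the same | at least $\sqrt{m/n}+(np)^{-q/d}$ |

In the last row, the gap is polynomial whenever $d>4q$. In the middle row, all $n$ entries count toward the minimax nonparametric term, while only the $n_2$ replicated entries count toward the efficient one. That row also covers Poissonized sampling with replacement, where $n_2\asymp np$ and the counts are bounded with probability tending to one.

Finally, the reduction to scalar completion holds entry by entry and for any observation pattern.

**Theorem 5.7.** *Suppose that the entries of $\rho^*$ span a space of dimension at most $s$. Run Step 1, with $N=1$, on independent pairs drawn from any fixed entries $e_1,\dots,e_{n_2}$. In Step 2, use any scalar completion rule $f\mapsto\hat A_f$ computed from data independent of these pairs. For an entry $e$, define*
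$$\varepsilon_e=\sup_{|f|\le1}\mathbb E|\hat A_f(e)-A_f(e)|,\qquad \Lambda_e=\inf\Big\{\frac1{n_2}\sum_tc_t^2:\ \rho^*_e=\frac1{n_2}\sum_tc_t\rho^*_{e_t}\Big\}.$$
*Then $\mathbb E\,\mathcal W_q(\hat\rho_e,\rho_e^*)\lesssim s\,\varepsilon_e+\sqrt{s\Lambda_e}\;\varphi(n_2)$.*

Here $\Lambda_e$ is a leverage score, whose average over $e_1,\dots,e_{n_2}$ is at most $s$. Thus any pointwise scalar guarantee that is uniform over bounded statistics yields a pointwise Wasserstein guarantee.

Three questions remain open here. We do not determine the optimal dependence on growing ranks, or whether the logarithm at $d=4q$ is needed. For $n_2\ll np$, we prove the computational lower bound but not a matching efficient upper bound.

## A Additional Information on Cited Results

Besides the Chernoff, Hoeffding and Pinsker inequalities, we use five published facts.

**(F1) John's theorem** (Ball, 1997). A finite-dimensional normed space $(V,\|\cdot\|)$ has a Euclidean norm $|\cdot|\ge\|\cdot\|$, weights $c_a>0$ with $\sum_ac_a=\dim V$, and vectors $v_a$ such that $v=\sum_ac_a\langle v_a,v\rangle v_a$ for all $v\in V$. Moreover, $\|v_a\|=|v_a|=1$ and $|\langle v_a,v\rangle|\le\|v\|$.

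**(F2) Grothendieck's inequality** (Alon and Naor, 2006). $\|B\|_\square\le\|B\|_G\le2\|B\|_\square$.

**(F3) Random matrices** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $W\in\mathbb R^{m_1\times m_2}$ have independent centered entries bounded by $2$. Suppose that the variances in each row and each column sum to at most $\sigma^2$. Then $\|W\|_{\rm op}\le C(\sigma+\sqrt{\log M})$ with probability at least $1-M^{-4}$, for an absolute constant $C$.

**(F4) Talagrand's inequality** (Ledoux, 2001). Let $h$ be convex and $\kappa$-Lipschitz, and let $Z$ have independent coordinates in $[-1,1]$. Then $h(Z)$ exceeds its median by more than $t$ with probability at most $4e^{-t^2/(16\kappa^2)}$.

**(F5) Contraction with an offset** (Meir and Zhang, 2003). Let $\epsilon_e$ be independent uniform signs, and let $\phi_e$ be $\kappa_e$-Lipschitz. For any set of vectors $\Delta$ and any function $\psi$,
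$$\mathbb E\sup_\Delta\Big\{\psi(\Delta)+\sum_e\epsilon_e\phi_e(\Delta_e)\Big\}\le\mathbb E\sup_\Delta\Big\{\psi(\Delta)+\sum_e\epsilon_e\kappa_e\Delta_e\Big\}.$$

## B Computational Details

Every level has $K\le n_2N\le m_1m_2N$ cubes. Each level requires one semidefinite program (1) and $K$ programs of the form (2). Step 3 requires one linear program per entry. The feasible sets are bounded polytopes with explicit descriptions, so the ellipsoid method solves each program to inverse-polynomial accuracy in polynomial time.

Exact minimizers are not needed. An additive error of $1$ in (1) and (2), and of $2^{-Lq}$ in (3), changes only the constants in the bounds below.

## C Proof

For an array of vectors $(y_e)$, write $\|y\|_{1,2}^2=(m_1m_2)^{-1}\sum_e\|y_e\|_1^2$. At a fixed level, let $\theta_e$ and $\theta_e^\circ$ be the vectors of cube masses of $\rho_e^*$ and $\rho_e^\circ$. Set $A_f(e)=f^\top\theta_e$ and $A^\circ_f(e)=f^\top\theta^\circ_e$. The auxiliary lemmas are proved in Section C.5.

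### C.1 Proof of Theorem 5.3

Fix a level, and decompose
$$\hat\theta_e-\theta_e=(\hat\theta_e-\hat T\theta_e^\circ)-(I-\hat T)\theta^\circ_e+(\theta_e^\circ-\theta_e).$$
The last term has $\ell_1$ norm at most $b$.

Coordinate $x$ of the first term is $a_x(\hat A_{f_x}-A^\circ_{f_x})(e)$, and $\sum_xa_x\le s$. Lemma C.4 is uniform in $f$, so it applies to the data-dependent functions $f_x$. By Minkowski's inequality,
$$\mathbb E\|\hat\theta-\hat T\theta^\circ\|_{1,2}\lesssim s\Big(\sqrt{\frac{rM+K/N}{n}}+b\Big).$$

For the second term, apply Lemma C.2 with $y_e=\theta_e^\circ$ and $w_e=\Pr(N_e\ge2)\ge p_2$. This gives $\|(I-\hat T)\theta^\circ\|_{1,2}^2\le12s^2\|\hat S-S\|_\square/n_2$. By Lemma C.3,
$$\mathbb E\|(I-\hat T)\theta^\circ\|_{1,2}\lesssim s\Big(\frac K{n_2N}\Big)^{1/4}+s^{3/2}n_2^{-1/4}+s\sqrt b .$$

Since $K\le n_2N\le nN$, we have $\sqrt{K/(nN)}\le(K/(n_2N))^{1/4}$. Lemma C.5 now yields
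$$\mathbb E\mathcal L_2\lesssim s\sqrt{\frac{rM}n}+s^{3/2}n_2^{-1/4}+s\sqrt b+2^{-Lq}+s\sum_{l=1}^L2^{-lq}\Big(\frac{2^{ld}}{n_2N}\Big)^{1/4}.$$
The sum is geometric and $2^{Ld}\asymp n_2N$, so the last two terms are $\lesssim s\varphi(n_2N)$.

If $p_2\gtrsim p^2$, then $n_2^{-1/4}\lesssim(m_1m_2p^2)^{-1/4}\le\sqrt{M/n}$. This gives (4). ∎

### C.2 Proof of Theorem 5.4

**Upper bound.** Let $L$ now be the largest integer with $2^{Ld}\le nN$. At each level, consider the arrays of probability vectors that span a space of dimension at most $s$. Among them, choose $\hat\theta$ to minimize
$$\max_{f\in\{\pm1\}^K}\sum_e\big(f^\top\hat\theta_e-\hat A_f(e)\big)^2.$$
The true array is a candidate, so
$$\max_{f}\sum_e\big(f^\top(\hat\theta_e-\theta_e)\big)^2\le4\max_f\|\hat A_f-A_f\|_F^2 .$$
By convexity, the left side is unchanged if $f$ ranges over $[-1,1]^K$. The differences $\hat\theta_e-\theta_e$ span a space of dimension at most $2s$. Lemmas C.1(b) and C.4 therefore give
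$$\mathbb E\|\hat\theta-\theta\|_{1,2}\lesssim\sqrt{s(rM+K/N)/n}.$$

Apply Step 3 and Lemma C.5. The sum $\sum_{l\le L}2^{-lq}\sqrt{2^{ld}/(nN)}$ is $\lesssim(nN)^{-q/d}$ if $d>2q$. Otherwise it is $\lesssim\log(2n)/\sqrt n$, which is $\lesssim\sqrt{M/n}$ because $n\le M^2$.

**Lower bounds.** Assume without loss of generality that $m_1=M$. Choose $2K$ grid points $\zeta_{x,y}$, for $x\in[K]$ and $y=\pm1$, at mutual distance $\gtrsim K^{-1/d}$. For $\beta\in(0,1]$ and $u_i,v_j,w_x\in\{0,\pm1\}$, define
$$\rho_{ij}(\{\zeta_{x,y}\})=\frac{1+\beta\,u_iv_jw_x\,y}{2K}. \tag{5}$$
This matrix lies in $\mathcal C(2,2)$. By Lemma C.6, it suffices to show that the signs $u_iv_jw_x$ cannot be estimated. We use three priors.

(i) Take $u=v=\mathbf 1$, $\beta=1$, $K=\lceil2\xi n\bar N\rceil$, and uniform signs $w_x$. The indices $x$ of the samples are independent of $w$. Each $x$ is unobserved with probability at least $1/2$, so any estimate of $w_x$ errs with probability at least $1/4$. Hence $R_1\gtrsim(n\bar N)^{-q/d}$.

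(ii) Take $K=1$, $w=1$, $v=\mathbf 1$, uniform signs $u_i$, and $\beta=c\sqrt{M/(\xi n\bar N)}$. Only row $i$ carries information on $u_i$, and it contains at most $\xi n\bar N/M$ samples on average. The Kullback–Leibler divergence between its two possible laws is $O(c^2)$. For small $c$, Pinsker's inequality shows that any estimate of $u_i$ errs with probability at least $1/4$. Hence $R_1\gtrsim\beta$.

(iii) Suppose that $\xi p\le1/2$. Take $K=1$, $w=\beta=1$, and uniform signs $u_i$. Let $v$ be the indicator of $t=\lfloor1/(2\xi p)\rfloor$ columns; note that $1\le t\le m_2$. Each row has no observation in these columns with probability at least $1/2$. The expected average cost over these columns is therefore $\gtrsim1$. By the Cauchy–Schwarz inequality, $R_2\gtrsim\sqrt{t/m_2}\gtrsim\sqrt{M/n}$. ∎

### C.3 Proof of Theorem 5.6

Suppose that such an estimator exists. We use it to build a test that violates Assumption 5.5. The difficulty is that the input may have far too few equations sharing a row and a column to supply the replicates. We create the replicates ourselves, by tying together the secret signs of cells that occur in the same entry.

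**Parameters.** Choose positive integers $h,h'$ such that $c=h'/h$ satisfies
$$2-\eta<c<\min\{2,\ 2-\eta+\gamma d/q\}.$$
Set $k=2h+h'$, $B=\lfloor D/k\rfloor$, $m=B^h$ and $K=B^{h'}=m^c$. Write $p=\Pr(N_e\ge1)$ and $n=m^2p$.

We have $D^{k/2}\asymp m^{1+c/2}$. Since $2-2\alpha<c<2$, this exponent exceeds both $2-\alpha$ and $c$. Hence there are $\delta,\delta'>0$ such that
$$D^{k/2-\delta}\gtrsim(n+K)m^{\delta'}. \tag{6}$$
Let $\beta$ be the bias that Assumption 5.5 assigns to $(k,\delta)$.

Form $k$ disjoint blocks of $B$ variables. Keep the equations with one variable in each block, which are a constant fraction with probability $1-o(1)$. Group the blocks into sets of sizes $h$, $h$ and $h'$. A retained equation then becomes a uniform triple $(i,j,z)\in[m]^2\times[K]$ with a sign $y$. In the planted case, $y$ has mean $\beta u_iv_jw^0_z$, where the sign vectors $u,v,w^0$ are determined by the secret. Set aside $m$ equations for the final test.

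**Drawing the cells.** Draw a Poisson number of *groups*, with mean $-m^2\log(1-p)$. Give each group an independent size from the law of $N_e$ given $N_e\ge1$. Fill it with that many independent uniform cells from $[K]$. Link two cells if they occur in a common group, and let $z(x)$ be the smallest cell in the connected component of $x$.

The number of groups of size at least two is Poisson with mean $\mu\lesssim m^{2-\eta}$, and $\mu/K$ is polynomially small. A component with more than $t\bar N$ cells contains $t$ such groups that can be ordered so that each one after the first meets an earlier one. The expected number of these sequences is at most
$$\mu^t(t\bar N^2/K)^{t-1},$$
which tends to zero for a large constant $t$. Thus, with probability $1-o(1)$, all components have bounded size, and $z(x)=x$ for all but $o(K)$ cells.

Draw independent uniform signs $\sigma_x$, and define $w_x=\sigma_xw^0_{z(x)}$. The vector $w$ is uniform and is independent of the secret and of all the groups.

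**Assigning equations.** All cells $x$ in a group have the same value $z=z(x)$. Give the group the next unused equation $(i,j,z,y)$ with that third index, and place the group at entry $(i,j)$.

By Chernoff's bound, with probability $1-o(1)$ each cell is the first cell of $O(n/K+\log m)$ groups. Since the components are bounded, each $z$ is then requested $O(n/K+\log m)$ times. By (6) and Chernoff's bound, each $z$ has $\gtrsim(1+n/K)m^{\delta'}$ equations available. Up to an event of probability $o(1)$, we may therefore treat the supply as infinite. The groups then receive independent uniform positions and conditionally independent signs.

**Cloning the sign.** This step follows the cloning idea of Brennan et al. (2019). Fix $\beta'>0$ with
$$\Big(\frac{1+\beta'}{1-\beta'}\Big)^{\bar N}\le\frac{1+\beta}{1-\beta}.$$
For a group with cells $x_1,\dots,x_t$, let $Q_\pm$ be the law of $t$ independent signs with mean $\pm\beta'$. Given the sign $y$ of the group's equation, draw $(y_1,\dots,y_t)$ from
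$$\frac{Q_++Q_-}2+y\,\frac{Q_+-Q_-}{2\beta}.$$
The choice of $\beta'$ gives $|Q_+-Q_-|\le\beta(Q_++Q_-)$, so this is a probability law. If $y$ has mean $\pm\beta$, then averaging over $y$ gives exactly $Q_\pm$. Output the samples $\zeta_{x_a,\sigma_{x_a}y_a}$ for $a\le t$. Finally, keep only the first group placed at each entry.

In the planted case, condition on the secret and on $w$. The groups and their cells keep their original law. Given the cells and positions, the output signs are independent with means $\beta'u_iv_jw_{x_a}$. By Poisson splitting, the counts are i.i.d. with the prescribed law. The data therefore follow model (5) with bias $\beta'$.

**The test.** Run the estimator, and let $\hat g_{ijx}$ be the signs decoded from $\hat\rho_{ij}$ as in Lemma C.6. By the choice of $c$, the assumed risk is $o(K^{-q/d})$. Hence $\hat g_{ijx}=u_iv_jw_x$ for all but an $o(1)$ fraction of triples, with probability $1-o(1)$. Since $z(x)=x$ for almost all $x$, we also have $\sigma_x\hat g_{ijx}=u_iv_jw_x^0$ for almost all triples.

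Declare "planted" if the average of $y\,\sigma_z\hat g_{ijz}$ over the $m$ reserved equations exceeds $\beta/2$. Declare "uniform" otherwise, or if the supply of equations runs out. In the planted case, the average tends to $\beta$ in probability. In the uniform case it tends to $0$, because the reserved signs are independent of everything else. The test runs in polynomial time, which contradicts Assumption 5.5. ∎

### C.4 Proof of Theorem 5.7

Fix a level and let $S=\sum_t\theta_{e_t}\theta_{e_t}^\top$. The first step in the proof of Lemma C.3 gives $\mathbb E\|\hat S-S\|_\square\lesssim\sqrt{Kn_2}$. By the Cauchy–Schwarz inequality and Lemma C.2,
$$\|(I-\hat T)\theta_e\|_1^2\le\frac{\Lambda_e}{n_2}\max_{f\in[-1,1]^K}\sum_t\big(f^\top(I-\hat T)\theta_{e_t}\big)^2\le\frac{12s\Lambda_e}{n_2}\|\hat S-S\|_\square .$$
Since $\hat T$ is independent of the completion rule, $\mathbb E\|\hat\theta_e-\hat T\theta_e\|_1\le s\varepsilon_e$. Now sum over levels using Lemma C.5. The term $2^{-Lq}$ is absorbed because $\Lambda_e\ge1$: comparing total masses shows that the $c_t$ average to one. ∎

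### C.5 Auxiliary Lemmas

Part (a) of the first lemma is the classical Kadec–Snobar projection.

**Lemma C.1.** *Let $V\subset\mathbb R^K$ be a subspace of dimension at most $s$.*

*(a) Some $P\in\mathcal T_s$ satisfies $Pv=v$ for all $v\in V$.*

*(b) For $y_e\in V$ and $w_e\ge0$, we have $\sum_ew_e\|y_e\|_1^2\le s\max_{f\in[-1,1]^K}\sum_ew_e(f^\top y_e)^2$.*

*(c) Some Euclidean norm on $V$ satisfies $\|v\|_1\le|v|\le\sqrt s\|v\|_1$.*

*Proof.* Apply (F1) to $(V,\|\cdot\|_1)$. By the Hahn–Banach theorem, there are $f_a\in[-1,1]^K$ with $f_a^\top v=\langle v_a,v\rangle$ on $V$. Then
$$\|v\|_1^2\le|v|^2=\sum_ac_a(f_a^\top v)^2,$$
which gives (b) and (c).

Let $P=\sum_ac_av_af_a^\top$. It is the identity on $V$, and $\sum_x\max_{x'}|P(x,x')|\le\sum_ac_a\|v_a\|_1\le s$. For $y\in\mathbb R^K$ and $u\in V$ with $|u|=1$,
$$\langle Py,u\rangle=\sum_ac_a(f_a^\top y)\langle v_a,u\rangle\le\Big(\sum_ac_a(f_a^\top y)^2\Big)^{1/2}\le\sqrt s\|y\|_1 .$$
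Thus $\|Py\|_1\le|Py|\le\sqrt s\|y\|_1$, which is the second constraint in $\mathcal T_s$. ∎

**Lemma C.2.** *Let $S=\sum_ew_ey_ey_e^\top$, where $w_e\ge0$ and the $y_e$ span a space of dimension at most $s$. Let $\tau=\|\hat S-S\|_\square$. Then the solution of (1) satisfies*
$$\max_{f\in[-1,1]^K}\sum_ew_e\big(f^\top(I-\hat T)y_e\big)^2\le12s\tau,\qquad \sum_ew_e\|(I-\hat T)y_e\|_1^2\le12s^2\tau .$$

*Proof.* For $T\in\mathcal T_s$, we have $\|(I-T)^\top f\|_\infty\le2\sqrt s\|f\|_\infty$. Multiplying by $I-T$ on the left, or by its transpose on the right, thus increases $\|\cdot\|_\square$ by a factor of at most $2\sqrt s$.

The matrix $P$ of Lemma C.1 satisfies $(I-P)S=0$. By optimality and (F2),
$$\|(I-\hat T)\hat S\|_\square\le\|(I-P)(\hat S-S)\|_G\le4\sqrt s\,\tau .$$
Hence $\|(I-\hat T)S\|_\square\le6\sqrt s\,\tau$, and so $\|(I-\hat T)S(I-\hat T)^\top\|_\square\le12s\tau$. This gives the first claim. The second follows from Lemma C.1(b), applied to the span of the vectors $(I-\hat T)y_e$. ∎

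**Lemma C.3.** *In the setting of Theorem 5.3, let $S=\sum_e\Pr(N_e\ge2)\,\theta_e^\circ\theta_e^{\circ\top}$. Then*
$$\mathbb E\|\hat S-S\|_\square\lesssim\sqrt{Kn_2/N}+bn_2+s\sqrt{n_2}.$$

*Proof.* Let $S_1=\sum_{e\in\Omega_2}\theta_e\theta_e^\top$ and $S_2=\sum_{e\in\Omega_2}\theta^\circ_e\theta_e^{\circ\top}$. Recall that $\mathbb E|\Omega_2|\le\xi n_2$.

First, condition on the counts and fix sign vectors $f,g$. Then $f^\top(\hat S-S_1)g$ is a sum of $\ell|\Omega_2|$ independent centered terms, each with range at most $2/\ell$. Apply Hoeffding's inequality and take the maximum over the $4^K$ choices of $(f,g)$. Since $\ell\ge N/3$, this gives $\mathbb E\|\hat S-S_1\|_\square\lesssim\sqrt{Kn_2/N}$.

Second, $\|S_1-S_2\|_\square\le2b|\Omega_2|$.

Third, give the span $V$ of the $\theta_e^\circ$ the Euclidean norm of Lemma C.1(c). On $V\otimes V$, the norm $\|\cdot\|_\square$ is at most the resulting Hilbert–Schmidt norm. The matrix $S_2-S$ is a sum of independent centered terms, so
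$$\mathbb E\|S_2-S\|_\square^2\le\sum_e\Pr(N_e\ge2)\,|\theta_e^\circ|^4\le\xi n_2s^2.\qquad∎$$

**Lemma C.4.** *Under Assumptions 5.1 and 5.2, if $\rho^*$ is $b$-close to rank $(r,s)$, then*
$$\mathbb E\sup_{f\in[-1,1]^K}\frac{\|\hat A_f-A_f^\circ\|_F^2}{m_1m_2}\lesssim\frac{rM+K/N}{n}+b^2 .$$

*Proof.* We control the noise and the design separately, and then use the basic inequality as in Klopp (2014).

*Noise.* Let $E_f$ equal $Y_f-A_f$ on $\Omega$ and zero elsewhere. Let $h(f)$ be the Frobenius distance from $E_f$ to the convex set
$$\mathcal B=\{W:\ W\text{ is supported on }\Omega,\ \|W\|_{\rm op}\le\lambda/4\}.$$
Since $E_f$ is linear in $f$, the function $h$ is convex. Its maximum $H$ over $[-1,1]^K$ is therefore attained at a sign vector.

By Chernoff's bound and $Mp\ge\log M$, every row and column has $O(\xi Mp)$ observed entries, with probability at least $1-M^{-4}$. The complementary event contributes at most $4M^{-4}\lesssim1/n$ to the expectation in the lemma. Condition on counts in the good event.

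For fixed $f$ and large $C_0$, (F3) gives $h(f)=0$ with probability at least $1/2$. As a function of the independent values $f(X)$ at all samples, $h(f)$ is convex and $N^{-1/2}$-Lipschitz. By (F4), $\Pr(h(f)>t)\le4e^{-Nt^2/16}$. A union bound over the $2^K$ sign vectors bounds the conditional mean of $H^2$ by $O(K/N)$.

*Design.* Let $\omega_e=\mathbf 1\{e\in\Omega\}$, and define
$$Z=\sup_{\max_e|\Delta_e|\le2}\Big\{\sum_e(\mathbb E\omega_e-\omega_e)\Delta_e^2-\lambda\|\Delta\|_*\Big\}\ge0 .$$
By symmetrization and (F5),
$$\mathbb EZ\le\mathbb E\sup_\Delta\Big\{2\sum_e\epsilon_e\omega_e\Delta_e^2-\lambda\|\Delta\|_*\Big\}\le\mathbb E\sup_\Delta\Big\{8\sum_e\epsilon_e\omega_e\Delta_e-\lambda\|\Delta\|_*\Big\}.$$
The last supremum is at most $16M^2$, and it vanishes when $\|(\epsilon_e\omega_e)_e\|_{\rm op}\le\lambda/8$. By (F3), this event has probability at least $1-M^{-4}$. Hence $\mathbb EZ\lesssim1$.

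*Basic inequality.* Fix any $f$, and write $A=A^\circ_f$ and $\Delta=\hat A_f-A$. On $\Omega$, we can write $Y_f-A=W+R$, where $W\in\mathcal B$ and $R$ is supported on $\Omega$ with $\|R\|_F\le H+b\sqrt{|\Omega|}$. Since $A$ is feasible in (2),
$$\sum_{e\in\Omega}\Delta_e^2\le\frac\lambda2\|\Delta\|_*+2\|R\|_F^2+\frac12\sum_{e\in\Omega}\Delta_e^2+\lambda\big(\|A\|_*-\|A+\Delta\|_*\big).$$
The definition of $Z$ gives $p\|\Delta\|_F^2\le\sum_{e\in\Omega}\Delta_e^2+\lambda\|\Delta\|_*+Z$. Combining the two inequalities,
$$p\|\Delta\|_F^2\le2\lambda\big(\|\Delta\|_*+\|A\|_*-\|A+\Delta\|_*\big)+4\|R\|_F^2+Z .$$

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the part orthogonal to both the row space and the column space of $A$. Then $\|A+\Delta''\|_*=\|A\|_*+\|\Delta''\|_*$ and $\operatorname{rank}\Delta'\le2r$. The expression in parentheses is therefore at most $2\|\Delta'\|_*\le2\sqrt{2r}\|\Delta\|_F$. It follows that
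$$p\|\Delta\|_F^2\le32r\lambda^2/p+16H^2+16b^2|\Omega|+2Z .$$
The right side does not depend on $f$. Divide by $n$ and take expectations. ∎

The next lemma uses the standard dyadic transport bound; see Weed and Bach (2019).

**Lemma C.5.** *For any inputs $\hat\theta_e^{(l)}$, the solution of (3) satisfies*
$$\mathcal W_q(\hat\rho_e,\rho_e^*)\lesssim2^{-Lq}+\sum_{l=1}^L2^{-lq}\|\hat\theta_e^{(l)}-\theta_e^{(l)}\|_1 .$$

*Proof.* Given probability measures $\nu,\nu'$, match as much mass as possible inside the level-$L$ cubes, then inside the level-$(L-1)$ cubes, and so on. The mass left after level $l$ is $\frac12\|\nu^{(l)}-\nu'^{(l)}\|_1$. Mass matched at level $l-1$ moves by at most $\sqrt d\,2^{1-l}$. Thus
$$\mathcal W_q(\nu,\nu')\lesssim2^{-Lq}+\sum_{l=1}^L2^{-lq}\|\nu^{(l)}-\nu'^{(l)}\|_1 .$$
The discretization of $\rho_e^*$ is feasible in (3), so the triangle inequality completes the proof. ∎

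**Lemma C.6.** *Let $\nu(\{\zeta_{x,y}\})=(1+\beta g_xy)/(2K)$, with $g\in\{\pm1\}^K$ and the points of (5). For a probability measure $\hat\nu$, let $\hat\nu_{x,y}$ be the mass of the Voronoi cell of $\zeta_{x,y}$. Set $\hat g_x=\operatorname{sign}(\hat\nu_{x,1}-\hat\nu_{x,-1})$, breaking all ties by a fixed rule. Then*
$$\mathcal W_q(\hat\nu,\nu)\gtrsim\beta K^{-q/d}\cdot\frac{\#\{x:\hat g_x\ne g_x\}}K .$$

*Proof.* In any coupling, mass at least $\frac12\sum_{x,y}|\hat\nu_{x,y}-\nu(\{\zeta_{x,y}\})|$ leaves the Voronoi cell of its atom. This mass travels a distance $\gtrsim K^{-1/d}$. Each $x$ with $\hat g_x\ne g_x$ contributes at least $\beta/K$ to the sum. ∎
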